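\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimal obstructions to the Edmonds--Johnson property\\ have many even columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral matrix $A$ has the Edmonds--Johnson property when one round of Chv\'atal--Gomory cuts gives the integer hull of
$\{x: b\le Ax\le c,\ l\le x\le u\}$ for all integral data. Among totally half-modular matrices, five minimal obstructions to this
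property are known. Three of them were found recently by Del Pia, who asked whether the list is complete, or at least finite.
We prove that, with one $3\times4$ exception, every totally half-modular minimal obstruction with $m$ rows has at least $2m/5$
columns with only even entries. Del Pia's two $5\times6$ matrices attain this bound. It follows that, for every $\Delta$, only
finitely many of these obstructions have all subdeterminants at most $\Delta$ in absolute value. For $\Delta=4$ we show that the
known list is complete. The proofs count the cuts that are tight at a fractional vertex, in the manner of Lehman's theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

We write $P_I$ for the convex hull of the integral points of a rational polyhedron $P\subseteq\R^n$. We write $P'$ for its
\emph{Chv\'atal closure}, which is defined by the inequalities $wx\le\lfloor\delta\rfloor$ with $w$ integral and $wx\le\delta$ valid
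for $P$. An integral matrix $A$ has the \emph{Edmonds--Johnson property} (\emph{EJ property}) if $P'=P_I$ whenever
\begin{equation}\label{eq:P}
P=\{x\in\R^n:\ b\le Ax\le c,\ l\le x\le u\}\qquad\text{with $b,c,l,u$ integral.}
\end{equation}
It is \emph{totally half-modular} (\emph{THM}) if all its nonsingular square submatrices have half-integral inverses. The entries
of such a matrix are $0$, $\pm1$ or $\pm2$. The classical matrices with the EJ property are THM. They include those of Edmonds and
Johnson~\cite{EJ73}, those of Del Pia and Zambelli~\cite{dPZ09}, and the integral binet matrices~\cite{AKPP07}.

Two matrices are \emph{equivalent} if one arises from the other by permuting or negating rows and columns and by \emph{pivots}
\[
\begin{pmatrix}1&\beta\\ \alpha&D\end{pmatrix}\longmapsto\begin{pmatrix}-1&\beta\\ \alpha&D-\alpha\beta\end{pmatrix}.
\]
If we may also delete rows and columns, and halve rows with only even entries, we obtain the \emph{minors} of a matrix. Minors
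inherit both the EJ property and total half-modularity~\cite[Theorems~2.1 and~2.9]{dP09}. A \emph{minimal obstruction} is a THM
matrix that lacks the EJ property, while all its minors with fewer rows plus columns have it. Two examples~\cite{dPMZ18} are
\[
A_3:=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_4:=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}.
\]
Gerards and Schrijver conjectured that there are no others, up to equivalence. Excluding these two matrices does characterize the
EJ property in two classes that come from bidirected graphs~\cite{GS86,dPMZ18}. But Del Pia~\cite{dP26} showed that
\[
A_6:=\begin{pmatrix}
0&0&1&-1&0&0\\ 0&1&1&0&2&0\\ 0&1&0&1&0&2\\ 1&0&1&0&2&0\\ 1&0&0&1&0&2
\end{pmatrix}
\]
is a minimal obstruction. So are the matrix $A_6^+$, which has $1$ in place of the entry $-1$, and a $5\times7$ matrix $A_7$. He
asked whether these five matrices are all the minimal obstructions up to equivalence, and whether there are only finitely many.
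We know of no earlier bound on the size of an arbitrary minimal obstruction in terms of its subdeterminants.

\subsection*{The lower bound}

A column is \emph{even} if it has no odd entry. The matrices $A_3$, $A_4$, $A_6$, $A_6^+$ and $A_7$ have $2$, $1$, $2$, $2$ and $3$
even columns. We show that such columns cannot be avoided, and that no new obstruction has fewer of them per row than $A_6$.

\begin{theorem}\label{thm:main}
Let $A$ be an $m\times n$ minimal obstruction with $t$ even columns that is not equivalent to $A_4$. Then
\[
t\ge\tfrac25m .
\]
Moreover, $n\le2^{m-1}$, and $A$ has a nonzero subdeterminant divisible by $2^t$.
\end{theorem}

The bound on $t$ holds with equality for $A_6$ and $A_6^+$. Let $\Delta(A)\ge1$ be the largest absolute value of a subdeterminant
of $A$, where the empty submatrix has determinant $1$. Theorem~\ref{thm:main} answers the second question of Del Pia under any
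fixed bound on $\Delta(A)$.

\begin{corollary}\label{cor:finite}
Let $\Delta\ge1$. A minimal obstruction $A$ with $\Delta(A)\le\Delta$ is equivalent to $A_4$, or has at most $\frac52\log_2\Delta$
rows and at most $\Delta^{5/2}$ columns. So finitely many excluded minors characterize the EJ property among the THM matrices with
$\Delta(A)\le\Delta$.
\end{corollary}

For $\Delta=4$ we also answer the first question.

\begin{theorem}\label{thm:two}
A minimal obstruction with at most two even columns is equivalent to $A_3$, $A_4$, $A_6$ or $A_6^+$. Consequently, a THM matrix $A$
with $\Delta(A)\le4$ has the EJ property if and only if none of these four matrices is a minor of $A$.
\end{theorem}

The points of $P'\setminus P_I$ constructed in~\cite{dP26} have denominator $3$. The first step of our proof shows that no new
minimal obstruction can lower this to $2$.

\begin{theorem}\label{thm:half}
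Let $A$ be a minimal obstruction that is not equivalent to $A_3$, and let $P$ be as in~\eqref{eq:P}. Then every half-integral point
of $P'$ lies in $P_I$.
\end{theorem}

We do not settle either question of Del Pia for unbounded subdeterminants.

\subsection*{Proof ideas}

\paragraph{Half-integral points (Section~\ref{sec:half}).} A half-integral point of $P'\setminus P_I$ singles out a coset of
$2\Z^n$ that contains no short vector. Minimality makes this coset unique. On the other hand, we find a quadratic function that is
odd on this coset and vanishes on short vectors. A quadratic function on a cube of dimension at least $3$ cannot be odd at exactly
one point. This forces $A$ to be equivalent to $A_3$.

\paragraph{Tight cuts (Section~\ref{sec:tight}).} A fractional vertex $z$ of $P'$ is determined by $n$ tight
$\{0,\frac12\}$-cuts, which we regard as sets of constraints. If one constraint $e$ is dropped, then $z$ becomes a convex
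combination of integral points. A tight cut $T$ that avoids $e$ forces at least $|T|$ affinely independent points into this
combination. So $e$ lies in at least $|T|-1$ of the $n$ cuts. This argument is modeled on Lehman's theorem on minimally nonideal
matrices~\cite{Leh90,Sey90}. There the corresponding bound is $|T|$, and it makes the incidence matrix square. Here the matrix can be
rectangular, and it is so for $A_4$ and $A_6$.

\paragraph{Counting (Section~\ref{sec:count}).} The incidence matrix of the $n$ cuts has $n+r$ columns, where $r=m-t$. Its rank
modulo $2$ is at most $m$. A count of de Bruijn--Erd\H{o}s type~\cite{dBE48} produces many distinct columns of minimum weight, and
these give rank at least $5r/3$, except in one case.

\paragraph{The extremal cases (Section~\ref{sec:cubic}).} With at most two even columns, the incidence matrix is that of $K_4$ or
of the triangular prism. The graph determines all constraints except the bounds on the even columns. There is one way to add these
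bounds for $K_4$, and there are two for the prism.

Section~\ref{sec:systems} contains the basic tools, and Section~\ref{sec:open} contains open questions.

\section{Systems and Graver vectors}\label{sec:systems}

In this section we fix notation, largely following~\cite{dP26}, and we draw the first consequences of minimality.

\paragraph{Elements.} Let $A$ be an $m\times n$ THM matrix with $t$ even columns. Its \emph{elements} are its $m$ rows and its $n$
variable bounds. The vector $v_e$ of an element $e$ is the row itself or the corresponding unit row vector, and $E(A)$ is the family
of these vectors. Up to signs, a pivot is a unimodular change of coordinates in $E(A)$ that exchanges a row and a bound.

The bounds on the even columns are \emph{light}, and the other elements are \emph{heavy}. Let $H$ be the set of heavy elements, and
let $h:=|H|=m+n-t$. Modulo $2$, the heavy vectors have rank $n-t$, and an element is light exactly when its vector is not a sum of
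other vectors. So equivalent matrices have the same number of even columns. Also, $\Delta(A)$ is the largest absolute determinant of
$n$ vectors of $E(A)$. So it does not increase when we take minors.

If $B$ is a nonsingular $n\times n$ matrix with rows in $E(A)$, then
\begin{equation}\label{eq:THM}
2B^{-1}\text{ is integral}
\end{equation}
(see~\cite[Lemma~2.1]{dP26}). In particular, the ratio of any two coefficients of a minimal linear dependency in $E(A)$ is
half-integral.

\begin{lemma}\label{lem:equiv}
Two THM matrices are equivalent if their families agree up to order, signs and a unimodular change of coordinates.
\end{lemma}

\begin{proof}
Modulo $2$, the two sets of bounds are bases of the same family. We can pass from one to the other by exchanging one element at a
time. Up to signs, each exchange is a pivot on an odd entry, and odd entries are $\pm1$.
\end{proof}

\paragraph{Systems.} A \emph{side} of an element $e$ is an inequality $v_ex\le\beta$ or $-v_ex\le\beta$ with $\beta\in\Z$. A
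\emph{system} $S$ contains, for every element, at most one side of each of the two kinds. It is \emph{complete} if it has two sides
for every element. Let $P(S)$ be its solution set. We write $s_\sigma(x)$ for the slack of a side $\sigma$ at $x$, and
$s_T:=\sum_{\sigma\in T}s_\sigma$. A set $T\subseteq S$ is \emph{odd} if $s_T(x)$ is odd for every $x\in\Z^n$. Let
\[
Q(S):=\{x\in P(S):\ s_T(x)\ge1\text{ for every odd }T\subseteq S\}.
\]
Clearly $P(S)_I\subseteq Q(S)$.

A \emph{cut} is an odd set with at most one side of each element. The slacks of two opposite sides add up to a constant integer, so
the cuts suffice to define $Q(S)$. As observed in~\cite{dP26}, a cut contains no side of a light element. A half-integral point is
the midpoint of two integral points. Hence
\begin{equation}\label{eq:half}
s_T(p)\in\Z\quad\text{for every odd set $T$ and every half-integral point $p$.}
\end{equation}

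\begin{lemma}[{Appa and Kotnyek~\cite{AK04}, see~\cite[Lemma~2.3]{dP26}}]\label{lem:closure}
If $A$ is THM and $S$ is complete, then $P(S)'=Q(S)$.
\end{lemma}

If $A$ has the EJ property, it follows that $Q(S)=P(S)_I$ for every system $S$. Indeed, given $z\in Q(S)$, we can complete $S$ by
sides that have slack at least $1$ at $z$.

\emph{From now on, $A$ is a minimal obstruction.}

\begin{lemma}\label{lem:min}
Let $S$ be a system.
\begin{enumerate}[label=(\alph*)]
\item If some heavy element has no side in $S$, then $Q(S)=P(S)_I$.
\item If $z\in Q(S)$ and some side of $S$ has slack $0$ at $z$, then $z\in P(S)_I$.
\item Every row of $A$ has an odd entry.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that the heavy element is a row after at most one pivot. Deleting this row gives a matrix with the EJ property, and
$S$ is a system for that matrix.

Next, we prove (b) for a side $\sigma$ whose vector has an odd entry. After at most one pivot, $\sigma$ is a side of the bound on a
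variable $x_j$. Substituting $x_j=z_j$ in the sides of the other elements gives a system $S_0$ for the matrix without column $j$. If
$T$ is odd in $S_0$, then $T$ or $T\cup\{\sigma\}$ is odd in $S$. So the remaining coordinates of $z$ form a point of
$Q(S_0)=P(S_0)_I$, and $z\in P(S)_I$.

It remains to prove (c), which also completes (b). Suppose that $2v$ is a row and $v$ is integral. By minimality $v\ne0$, so $v$ has
an odd entry. Let $S$ be a complete system such that $Q(S)$ has a nonintegral vertex $z$, and let $S^-$ be $S$ without the sides of
this row. Each of these two sides is odd by itself or can be removed from every odd set. So $Q(S)$ is obtained from the integral
polyhedron $Q(S^-)$ by imposing integral bounds on $vx$. Hence $vz\in\Z$.

Halve the row, and let $\bar S$ be the system for the new matrix that consists of $S^-$ and the two sides of $vx=vz$. We claim that
$z\in Q(\bar S)$. Let $T$ be a minimal odd set that contains a new side. Its vectors are minimally dependent modulo $2$. Suppose
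that they are independent over $\R$. Replace $v$ by $2v$ and extend them to a basis $B\subseteq E(A)$. The sum of the vectors of $T$
lies in $2\Z^n$ and has a coordinate $\pm\frac12$ with respect to $B$, contrary to~\eqref{eq:THM}. So they have a minimal dependency
with coprime integral coefficients. Reducing it modulo $2$ shows that every side of $T$ has an odd coefficient, so all coefficients
are $\pm1$. Thus some sum $\sum_{\sigma\in T}\pm s_\sigma$ is an odd constant, and $s_T(z)\ge1$. This proves the claim. The argument
for (b), applied to a new side, leads to a minor of $A$ with $n-1$ columns and gives $z\in P(\bar S)_I\subseteq P(S)_I$. This is
impossible for a nonintegral vertex of $Q(S)$.
\end{proof}

\paragraph{Graver vectors.} For $x,y\in\Z^n$, write $y\sqsubseteq x$ if $v_ey$ lies between $0$ and $v_ex$ for every element $e$.
The minimal nonzero vectors in this order are the \emph{Graver vectors}~\cite{Gra75}. Every $x\in\Z^n$ is a sum of Graver vectors
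$g\sqsubseteq x$. We call a Graver vector $g$ \emph{long} if $|v_eg|\ge3$ for some element $e$, or $|v_eg|=2$ for some light
element $e$.

\begin{lemma}\label{lem:long}
Let $g$ be a long Graver vector. Then there is a system $S$ with $g/2\in Q(S)$ and $P(S)_I=\emptyset$. Moreover, $v_fg\ne0$ for
every element $f$.
\end{lemma}

\begin{proof}
Let $e$ be as in the definition, say with $v_eg>0$. Let $S$ state that $1\le v_ex\le v_eg-1$, and that $v_fx$ lies between $0$ and
$v_fg$ for all $f\ne e$. Since $g$ is a Graver vector, $P(S)_I=\emptyset$. By~\eqref{eq:half}, a cut $T$ violated by $g/2$ consists of
sides of heavy elements with slack $0$ at $g/2$. These sides have right-hand side $0$, so $s_T(0)=0$, and $T$ is not odd. Hence
$g/2\in Q(S)$. The last claim follows from Lemma~\ref{lem:min}(b).
\end{proof}

\section{Half-integral points}\label{sec:half}

In this section we prove the following proposition. By Lemma~\ref{lem:closure}, it implies Theorem~\ref{thm:half}.

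\begin{proposition}\label{prop:half}
If $Q(S)\setminus P(S)_I$ contains a half-integral point $p$ for some system $S$, then $A$ is equivalent to $A_3$.
\end{proposition}

Assume throughout the section that $S$ and $p$ exist, and let $C:=2p+2\Z^n$. A vector $w\in\Z^n$ is \emph{full} if $v_ew$ is odd for
all $e\in H$, and it is \emph{short} if $v_ew=\pm1$ for all $e\in H$. For a full vector $w$, let $S_w$ be the system
\[
|v_e(x-w/2)|\le\tfrac12\qquad(e\in H).
\]
Its integral solutions $x$ correspond to the short vectors $2x-w$ in $w+2\Z^n$. By~\eqref{eq:half}, $w/2\in Q(S_w)$.

\begin{lemma}\label{lem:unique}
The full vectors form $2^t$ cosets of $2\Z^n$. One of them is $C$, and it is the only one without a short vector.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:min}(b), all sides of $S$ have positive slack at $p$. Suppose that $v_ep\in\Z$ for some element $e$, and replace
the sides of $e$ by those of $v_ex=v_ep$. By~\eqref{eq:half}, a cut violated by $p$ would consist of a single new side, which
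Lemma~\ref{lem:min}(c) excludes. So Lemma~\ref{lem:min}(b) gives $p\in P(S)_I$, a contradiction. Hence $2p$ is full and all its
coordinates are odd. The full vectors are therefore the vectors that are odd outside the even columns, and they form $2^t$ cosets.

If the coset of a full vector $w$ has no short vector, then the same argument applies to $S_w$ and $w/2$. So all coordinates of $w$
are odd, and $w\in C$.

Finally, suppose that $w\in C$ is short. The integral points $p\pm w/2$ satisfy the sides of the heavy elements in $S$, and so they
satisfy all cuts. Move from $p$ toward either of them for as long as we stay in $P(S)$. We stop at an integral point or at a point
of $Q(S)$ with a slack $0$. Both stopping points lie in $P(S)_I$, and hence so does $p$, a contradiction.
\end{proof}

Partition $H$ into $k$ \emph{blocks} according to the vectors $v_e$ modulo $2$. The signs of the vectors play no role, so we may
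assume that $v_e(2p)\equiv1\pmod4$ for all $e\in H$. Then $v_ew$ is constant modulo $4$ on each block, for every $w\in C$. For
$J\subseteq H$, let $V_J$ be the space of all $x\in\R^n$ such that $v_ex=v_{e'}x$ whenever $e,e'\in H\setminus J$ lie in the same
block.

\begin{lemma}\label{lem:wf}
Let $f\in H$. Up to sign, there is exactly one $w^f\in C$ with $v_ew^f=\pm1$ for all $e\in H\setminus\{f\}$. It spans $V_{\{f\}}$.
Moreover, $V_\emptyset=\{0\}$.
\end{lemma}

\begin{proof}
Let $W$ be the set of these vectors, and let $S'$ be $S_{2p}$ without the sides of $f$. All slacks at $p$ equal $\frac12$. So the
cuts of $S'$ with slack $1$ at $p$ have two sides, and they are the inequalities $v_e(x-p)\ge v_{e'}(x-p)$ for distinct
$e,e'\ne f$ in a common block. Hence the affine hull of $Q(S')$ is $p+V_{\{f\}}$. By Lemma~\ref{lem:min}(a), $Q(S')$ is the convex
hull of $p+\frac12W$. So $W$ is nonempty and spans $V_{\{f\}}$.

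The heavy vectors span $\R^n$. Otherwise we could move $p$ inside $Q(S_{2p})$ until the variable of an even column becomes integral.
Fixing this variable and applying Lemma~\ref{lem:min}(b) would give a short vector in $C$. The vectors of $H\setminus\{f\}$ also
span $\R^n$. Otherwise~\eqref{eq:THM} gives $g\in\Z^n$ with $v_fg=2$ and $v_eg=0$ for all other heavy $e$, and adding a multiple of
$2g$ to a vector of $W$ makes it short. In particular, $h\ge2$.

Suppose that $w,w'\in W$ and $w'\ne\pm w$. For each $e\in H\setminus\{f\}$, exactly one of the integral vectors $\frac12(w\pm w')$ has
$v_e$-value $\pm1$, and the other has value $0$. Both vectors are nonzero, so each of them has value $0$ for some $e$. Decompose both
into Graver vectors. By Lemma~\ref{lem:long}, we get $w=\sum_ig^i$, where $|v_fg^i|\le2$ for all $i$, and each
$e\in H\setminus\{f\}$ has $v_eg^i\ne0$ for exactly one $i$. Choosing signs one at a time, we find a sum $\sum_i\pm g^i$ whose
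$v_f$-value lies in $[-2,2]$. This sum lies in $C$, so it is short, a contradiction.

Finally, $|v_fw^f|\ge3$ for every $f$. So $w^f$ and $w^{f'}$ are not proportional for $f\ne f'$, and
$V_\emptyset\subseteq V_{\{f\}}\cap V_{\{f'\}}=\{0\}$.
\end{proof}

Since $V_{\{f\}}\ne V_\emptyset$, every block has at least two elements. For a block $K$, let $\varepsilon_{fK}=\pm1$ be the common
value of $v_ew^f$ for $e\in K\setminus\{f\}$. Choose the sign of $w^f$ so that $\varepsilon_{fK}=1$ when $f\in K$. Then
$v_fw^f=1-4\tau_f$ for a nonzero integer $\tau_f$. For every $x\in\R^n$ and every block $K'$, the vectors
\[
x+\sum_{f\in H}\frac{v_fx}{4\tau_f}\,w^f\qquad\text{and}\qquad\sum_{f\in K'}\frac{w^f}{\tau_f}
\]
lie in $V_\emptyset$, so they are $0$. Their values on a block $K$ give
\begin{equation}\label{eq:rel}
\sum_{f\in H}\frac{\varepsilon_{fK}}{\tau_f}\,v_f=0
\qquad\text{and}\qquad
\sum_{f\in K'}\frac{\varepsilon_{fK}}{\tau_f}=\begin{cases}4&\text{if }K'=K,\\0&\text{otherwise.}\end{cases}
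\end{equation}
Consider the map that sends $x$ to $(v_ex)_{e\in H}$, taken modulo the vectors that are constant on each block. It is injective
because $V_\emptyset=\{0\}$, and the vectors $w^f$ show that it is surjective. The heavy vectors have rank at most $k$ modulo $2$.
Hence
\begin{equation}\label{eq:dim}
n=h-k\qquad\text{and}\qquad t\ge h-2k .
\end{equation}

\begin{lemma}\label{lem:four}
We have $\tau_f=1$ for every $f\in H$, and every block has four elements.
\end{lemma}

\begin{proof}
The second claim follows from the first by~\eqref{eq:rel}. Fix $f\in H$. For $f'\in H\setminus\{f\}$, let
$w^\pm:=\frac12(w^f\pm w^{f'})$ and $J:=\{f,f'\}$. On each element of $H\setminus J$, one of $w^+$ and $w^-$ has value $\pm1$ and the
other has value $0$.

Assume first that, for some $f'$, neither $w^+$ nor $w^-$ vanishes on all of $H\setminus J$. These two vectors span $V_J$, whose
dimension is at most $2$. Let $g\sqsubseteq w^+$. The values $v_eg$ have constant parity on each block, so $g\in V_J$. Since $g$
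vanishes wherever $w^+$ does, it is a multiple of $w^+$, and so $g\in\{0,w^+\}$. Thus $w^+$ is a Graver vector, and likewise $w^-$.
By Lemma~\ref{lem:long}, neither is long. So $|v_fw^f|\le4$, and $\tau_f=1$.

Otherwise, for each $f'\ne f$ there is a vector that is nonzero on $f'$ and vanishes on $H\setminus\{f,f'\}$. Then $n\ge h-1$, so
$k=1$ and $t\ge h-2$ by~\eqref{eq:dim}. By Lemma~\ref{lem:unique}, there are at least $2(2^{h-2}-1)$ short vectors. Their sign
patterns are distinct and satisfy the first equation in~\eqref{eq:rel}. A linear equation with $h$ nonzero coefficients has at most
$\binom h{\lfloor h/2\rfloor}$ solutions in $\{\pm1\}^h$~\cite{Erd45}. This forces $h\le4$. Since $\sum_{e\in H}1/\tau_e=4$, all
$\tau_e$ equal $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We first show that $k=1$. Fix a block $K_0$, let $\varepsilon_f:=\varepsilon_{fK_0}$, and let
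$\varphi_K(x):=\sum_{f\in K}\varepsilon_fv_fx$ for every block $K$. These functions are even on $\Z^n$. By~\eqref{eq:rel}, their sum
is $0$, and each of them is divisible by $4$ on $C$. Let $\mathcal A$ be the set of cosets of full vectors on which every $\varphi_K$
is divisible by $4$. It is an affine space over $\mathrm{GF}(2)$ that contains $C$. Since $t\ge2k$ by~\eqref{eq:dim}, its dimension is
\[
N\ge t-(k-1)\ge k+1 .
\]

For a full vector $w$, let
\[
\psi(w):=\sum_{f\in H}\frac{(v_fw)^2-1}8\ \in\Z .
\]
We claim that the parity of $\psi$ is constant on each coset in $\mathcal A$. Let $w$ lie in such a coset, and let $x\in\Z^n$. Then
\[
2\bigl(\psi(w+2x)-\psi(w)\bigr)=\sum_{f\in H}(v_fx)(v_fx+v_fw).
\]
In each term one factor is even and the other is odd. So the term is congruent modulo $4$ to $\varepsilon_f$ times its even factor.
A block $K$ therefore contributes $\varphi_K(x)$ or $\varphi_K(x)+\varphi_K(w)$, and both are $\varphi_K(x)$ modulo $4$. The total is
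divisible by $4$, which proves the claim.

We have $\psi(w^f)=1$, and $\psi$ vanishes on short vectors. By Lemma~\ref{lem:unique}, $\psi$ is odd on exactly one coset in
$\mathcal A$. Represent these cosets by the vectors $2p+\sum_{i=1}^N\theta_ix^i$ with $\theta\in\{0,1\}^N$. Then $\psi$ is a
polynomial of degree at most $2$ in $\theta$. If $N\ge3$, its alternating sum over the cube is $0$, so it has an even number of odd
values. Hence $N\le2$ and $k=1$.

Now $h=4$, $n=3$, $t=2$ and $m=3$. After permuting columns and negating rows, the first column of $A$ is $\one$. The four heavy
vectors span $\R^3$ and have a dependency with coefficients $\pm1$. So the rows are $(1,2a)$, $(1,2a')$ and $(1,2a+2a')$, with $a$
and $a'$ linearly independent. A pivot in the first of these rows creates the entries $2(a'-a)$. Hence $a$, $a'$ and $a\pm a'$ all
lie in $\{0,\pm1\}^2$. So $a$ and $a'$ are the two unit vectors up to sign, and $A$ is equivalent to $A_3$.
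\end{proof}

Together with Lemma~\ref{lem:long}, this gives the form in which we use the result.

\begin{corollary}\label{cor:graver}
If $A$ is not equivalent to $A_3$, then no Graver vector is long.
\end{corollary}

\section{The tight cuts at a fractional vertex}\label{sec:tight}

In this section we study the cuts that define a fractional vertex. \emph{From now on, $A$ is not equivalent to $A_3$.}

Let $S$ be a system such that $Q(S)$ has a nonintegral vertex $z$. Such a system exists by Lemma~\ref{lem:closure}. We have
$z\notin P(S)_I$, so all sides have positive slack at $z$. A cut $T$ is \emph{tight} if $s_T(z)=1$. Thus $z$ is the only solution of
the equations $s_T=1$ of the tight cuts. By Lemma~\ref{lem:min}(c), every cut has at least two sides. So the sides of a tight cut
have slack less than $1$ at $z$.

For $e\in H$, let $S-e$ be $S$ without the sides of $e$, and let $F_e$ be the smallest face of $Q(S-e)$ that contains $z$. By
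Lemma~\ref{lem:min}(a), $F_e$ is the convex hull of its integral points.

If $x$ and $x'$ are consecutive integral points on a one-dimensional face of $Q(S-e)$, then $x'-x$ is a Graver vector. Indeed, for
$y\sqsubseteq x'-x$ the points $x+y$ and $x'-y$ lie in $Q(S-e)$ and have their midpoint on the face, so they lie on the face. By
Corollary~\ref{cor:graver},
\begin{equation}\label{eq:step}
|v_e(x'-x)|\le2 .
\end{equation}

\begin{lemma}\label{lem:dim}
For every $e\in H$, we have $\dim F_e\ge2$.
\end{lemma}

\begin{proof}
Otherwise $\dim F_e=1$, and $z=(1-\lambda)x+\lambda x'$ for consecutive integral points $x,x'$ of $F_e$ and some $0<\lambda<1$. One of
them, say $x$, violates a side $\sigma$ of $e$. Since $s_\sigma(z)>0$, \eqref{eq:step} gives $s_\sigma(x)=-1$, $s_\sigma(x')=1$ and
$\lambda>\frac12$. If $e$ has a second side, the two slacks add up to at least $1$, so $x$ and $x'$ satisfy it. Hence every tight cut
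$T$ has $s_T(x)\ge-1$ and $s_T(x')\ge1$. If $s_T(x')\ge3$, then $s_T(z)\ge4\lambda-1>1$. So $s_T(x')=1$ for every tight cut, and
$x'=z$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:clean}
\begin{enumerate}[label=(\alph*)]
\item Exactly one side of each heavy element occurs in tight cuts.
\item Every tight cut has at least three sides.
\item The symmetric difference of two distinct tight cuts has at least three sides.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following observation. Suppose that the total slack of a multiset of sides is odd on $\Z^n$. Removing repeated sides in
pairs leaves an odd set, so the total slack is at least $1$ at $z$. If it equals $1$ at $z$ and no side of $e$ is used, then it
equals $1$ on all of $F_e$.

(a) Some tight cut uses a side of $e$, since $F_e\ne\{z\}$. Suppose that both sides $\sigma$ and $\bar\sigma$ of $e$ are used. Then
$s_\sigma+s_{\bar\sigma}=1$. For any tight cuts $T\ni\sigma$ and $T'\ni\bar\sigma$, the observation applies to the multiset of their
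other sides. So $s_T+s_{T'}=2$ on $F_e$. Thus, on $F_e$, all tight cuts that use $e$ give the same equation, and the other tight cuts
give none. Since they determine $z$, we get $\dim F_e\le1$, contrary to Lemma~\ref{lem:dim}.

(b) Suppose that $\{\sigma,\sigma'\}$ is tight. Put into $S$ the sides $\bar\sigma$ and $\bar\sigma'$ with slacks $1-s_\sigma$ and
$1-s_{\sigma'}$. A weaker side that they replace has slack more than $1$ at $z$, so it is in no tight cut. The slack of $\bar\sigma$
has the same value at $z$, and the same parity on $\Z^n$, as the slack of $\sigma'$. The same holds for $\bar\sigma'$ and $\sigma$. By
the observation, $z$ satisfies all cuts of the new system, so it is still a vertex. Now $\{\sigma,\sigma'\}$ and
$\{\bar\sigma,\bar\sigma'\}$ are both tight, contrary to (a) for the new system.

(c) No tight cut properly contains another. So, if (c) fails, two tight cuts differ by exchanging a side $\sigma$ of some element $e$
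for a side $\sigma'$ of another element. Then $s_\sigma$ and $s_{\sigma'}$ have the same value at $z$ and the same parity on $\Z^n$.
Replace $\sigma$ by $\sigma'$ in any tight cut $T\ni\sigma$. The observation gives $s_T-1=s_\sigma-s_{\sigma'}$ on $F_e$. As in (a),
we get $\dim F_e\le1$.
\end{proof}

We now delete from $S$ all sides that lie in no tight cut. Then $z$ is still a vertex, and $S$ has exactly one side for each heavy
element and no other sides. We identify $S$ with $H$, and we write $s_e$ for the slack of $e$.

Fix a set $\cB$ of $n$ tight cuts whose equations determine $z$. We call them the \emph{members} of $\cB$. The \emph{degree} $d(e)$ of
$e\in H$ is the number of members that contain $e$. The equations of the other members hold on $F_e$, so
\[
d(e)\ge\dim F_e\ge2 .
\]
Since no member contains another, it follows that $n\ge3$ and that no member equals $H$.

\begin{lemma}\label{lem:sharp}
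Let $T\in\cB$ and $e\in H\setminus T$. Then $|T|\le d(e)+1$. If equality holds, then $F_e$ is a simplex with integral vertices, on
which the slacks $s_f$, $f\in T$, are barycentric coordinates. In this case every other heavy element lies in a member that avoids $e$.
\end{lemma}

\begin{proof}
At an integral point of $F_e$, one element of $T$ has slack $1$ and the others have slack $0$. Every element of $T$ has slack $1$ at
some such point, because its slack at $z$ is positive. So $F_e$ contains $|T|$ affinely independent integral points, and
$|T|-1\le\dim F_e\le d(e)$.

Assume equality. Then the members that avoid $e$ define the affine hull of $F_e$. The slacks $s_f$, $f\in T$, are barycentric
coordinates on this affine space with respect to the $|T|$ points, and $F_e$ is the part where they are nonnegative. Suppose that
every member that contains $e'\ne e$ also contains $e$. Then $e'\notin T$, and $F_{e'}$ satisfies all these equations and
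inequalities. So $F_{e'}\subseteq F_e$, and hence $F_{e'}\subseteq P(S)$. This gives $z\in P(S)_I$, a contradiction.
\end{proof}

We call $e$ \emph{sharp} if equality holds in Lemma~\ref{lem:sharp} for some $T$. By Lemma~\ref{lem:clean}(b), every element of
degree $2$ is sharp. For $T\in\cB$, let $x^T$ be the point with $s_T=3$ and $s_{T'}=1$ for all other members $T'$.

\begin{lemma}\label{lem:triangle}
Assume that every member has three elements, and let $e$ lie in exactly two members $T$ and $T'$. Then the vertices of $F_e$ are the
integral points $x^T$, $x^{T'}$ and $3z-x^T-x^{T'}$. The slacks of $e$ at these points are $1$, $1$ and $-1$. Every other heavy element
has slack $1$ at one of them and slack $0$ at the other two.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sharp}, $F_e$ is a triangle with integral vertices $x^1,x^2,x^3$, and $z=\sum_i\lambda_ix^i$ with all $\lambda_i>0$.
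Every $f\ne e$ lies in a member that avoids $e$. So it has slack $1$ at one vertex, whose index we call the \emph{color} of $f$, and
slack $0$ at the other two. The slack of $e$ is positive at $z$ and negative at some vertex. By~\eqref{eq:step}, it takes the values
$1$ and $-1$, and its third value lies in $\{0,\pm1\}$.

If the other two elements of $T$ had different colors, then $s_e$ would be even at two vertices, because $T$ is odd. So they have the
same color $i$, and $s_e$ is odd at all three vertices. Let $I$ be the set of indices of the vertices with $s_e=-1$. The equation
$s_T(z)=1$ becomes $\lambda_i=\sum_{j\in I}\lambda_j$. If $i\in I$, then $I=\{i\}$ and $s_T=1$ on $F_e$, contrary to the independence
of the equations of $\cB$. So $i\notin I$. Likewise, the other two elements of $T'$ have a color $i'\notin I$ with
$\lambda_{i'}=\sum_{j\in I}\lambda_j$. Independence gives $i'\ne i$. Hence $I$ consists of the third index, all $\lambda_j$ equal
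$\frac13$, and $x^i=x^T$ and $x^{i'}=x^{T'}$.
\end{proof}

\section{Counting}\label{sec:count}

In this section we bound the rank of the tight cuts modulo $2$ from below.

Let $M$ be the $0/1$ incidence matrix with a row for each member and a column for each heavy element. With $r:=m-t$, it has $n$ rows
and $h=n+r$ columns. Its rows are independent over $\R$. By Lemma~\ref{lem:sharp}, the column of a sharp element differs from every
other column.

Let $\rho$ be the rank of $M$ over $\mathrm{GF}(2)$. Row and column spaces are taken over this field. The subsets of $H$ whose vectors
sum to $0$ modulo $2$ form a space of dimension $h-(n-t)=m$, and this space contains the members. Since the members are odd, the
vector $s(0)$ of slacks at the origin satisfies $Ms(0)\equiv\one\pmod2$. So $\one$ lies in the column space, and the rows lie in an
affine hyperplane of the row space that misses $0$. Hence
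\begin{equation}\label{eq:rho}
\rho\le m\qquad\text{and}\qquad n\le2^{\rho-1}.
\end{equation}

Let $G$ be the graph whose vertices are the members and whose edges are the elements of degree $2$. These elements are sharp, so $G$
is simple. If $G$ is cubic and every heavy element is an edge, we say that $\cB$ has \emph{type} $G$.

\begin{lemma}\label{lem:K4}
The set $\cB$ has type $K_4$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\rho\le3$.
\item Every member has three elements, and $G$ has a component $K_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:rho}, $n\in\{3,4\}$. If $n=4$, the rows form an affine plane, so all degrees are even. In both cases, an element
that is avoided by a member has degree $2$. By Lemmas~\ref{lem:sharp} and~\ref{lem:clean}, all members have three elements, and two
members share at most one. The three elements of a member must then lie in three different further members. So $n=4$, and the type is
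$K_4$.

(b) Let $T_1,\dots,T_4$ be the vertices of the component, and suppose that there is another member $T$. By Lemma~\ref{lem:triangle},
each point $x^{T_i}$ gives slack $1$ to an element of $T$, and these four elements are distinct. This contradicts $|T|=3$.
\end{proof}

Let $d$ be the minimum degree, and let $D$ be the set of elements of degree $d$.

\begin{lemma}\label{lem:many}
Assume that $r\ge3$, or that $r=2$ and $\rho=4$. Then every member has at most $d+1$ elements, every element of $D$ is sharp, and
$|D|\ge(d+1)r$.
\end{lemma}

\begin{proof}
Let $T^*$ be a largest member, let $\kappa:=|T^*|$, and let $e\in D$. The elements outside $T^*$ have degree at least $\kappa-1$, so
$\kappa\le n$. The members that avoid $e$ have at most $d+1$ elements. Counting the ones in $M$ gives
\begin{equation}\label{eq:count}
\kappa d+(h-\kappa)(\kappa-1)\ \le\ \sum_{f\in H}d(f)\ \le\ d\kappa+(n-d)(d+1).
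\end{equation}
We first show that $\kappa\le d+1$. Suppose that $\kappa\ge d+2$.

Let $r\ge3$. We use the weights from the proof of the de Bruijn--Erd\H{o}s theorem that is attributed to Motzkin and Conway
(see~\cite{AZ18}). By Lemma~\ref{lem:sharp},
\[
\sum_{f\in H}d(f)=\sum_{f\in H}\ \sum_{T\in\cB,\,f\notin T}\frac{|T|}{h-|T|}\le\sum_{f\in H}(n-d(f))\,\frac{d(f)+1}{h-d(f)-1}.
\]
Since $n-d(f)=(h-d(f)-1)-(r-1)$, this is equivalent to
\[
(r-1)\sum_{f\in H}\frac{d(f)+1}{h-d(f)-1}\le h .
\]
Each of the $h-\kappa$ elements outside $T^*$ contributes at least $\kappa/(h-\kappa)$ to the sum. So $\kappa\le h/2$. In this range
$(h-\kappa)(\kappa-1)$ increases with $\kappa$, so it is at least $(h-d-2)(d+1)$. Then~\eqref{eq:count} gives $r\le2$, a contradiction.

Now let $r=2$ and $\rho=4$. The rows lie in an affine space with eight points, so an element that is avoided by a member has degree at
most $4$. Hence $\kappa\le5$. If $\kappa=d+2$, then~\eqref{eq:count} holds with equality. So exactly $d$ members have size $\kappa$,
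the other $n-d>0$ members have size $d+1$, and all elements of $T^*$ have degree $d$. These elements lie in all members of size
$\kappa$. So they are sharp and have equal columns, a contradiction. It remains to consider $d=2$ and $\kappa=5$, where $n\ge5$. If no
member other than $T^*$ has more than three elements, counting gives $10+4(n-3)\le5+3(n-1)$. Otherwise exactly two members have more
than three elements, and every element of degree $2$ lies in both. So there is only one such element, and $14+4(n-3)\le10+3(n-2)$.
Both inequalities contradict $n\ge5$.

Thus $\kappa\le d+1$. If $e$ were not sharp, counting would give $hd\le d(d+1)+(n-d)d$, that is, $r\le1$. Finally,
$h(d+1)-|D|\le n(d+1)$, which gives $|D|\ge(d+1)r$.
\end{proof}

\begin{proposition}\label{prop:rank}
If $r\ge3$, then $\rho\ge\frac53r$. If $r=3$ and $\rho=5$, then the type of $\cB$ is the triangular prism.
\end{proposition}

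\begin{proof}
Choose a set $\cR$ of $\rho$ members whose rows form a basis of the row space. The \emph{pattern} of $e\in D$ is the set of members of
$\cR$ that contain $e$. It determines the column of $e$. By Lemma~\ref{lem:many}, the patterns are nonempty and distinct, and their
sizes add up to at most $(d+1)\rho$.

\emph{Case $d\ge4$.} At most $\rho$ patterns are singletons, so $2|D|-\rho\le(d+1)\rho$. Hence
\[
\rho\ge\frac{2(d+1)}{d+2}\,r\ge\frac53r .
\]
If $r=3$ and $\rho=5$, then $d=4$ and $|D|=15$, and the patterns are the five singletons and the ten pairs. Every row is the sum of an
odd number $j$ of rows of $\cR$, and it then contains $j(6-j)$ elements of $D$. Since it has at most five elements, $j\in\{1,5\}$. So
an element with a singleton pattern has degree at most $2$, a contradiction.

\emph{Case $d=3$.} Write the sum of all $n$ rows as the sum of the rows of a set $\cR'\subseteq\cR$. Since $d$ is odd, every pattern
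has an odd number of members in $\cR'$. Let $h_1$, $h_2$ and $h_3$ be the numbers of patterns of size $1$, of size $2$ and of larger
size. Then $h_1\le|\cR'|$ and $h_2\le4(\rho-|\cR'|)$. So
\[
4h_1+h_2\le4\rho\qquad\text{and}\qquad h_1+2h_2+3h_3\le4\rho .
\]
The first inequality plus three times the second gives $7|D|\le16\rho$. Hence $\rho\ge\frac74r>\frac53r$.

\emph{Case $d=2$.} Every member has three elements. So $G$ is a simple graph of maximum degree at most $3$ with at least $3r$ edges. By
Lemma~\ref{lem:K4}(b), no component is $K_4$. A component with $j=2,3,4,5$ vertices therefore has at most $1,3,5,7$ edges, and a
larger one has at most $\frac32j$ edges. In all cases this is at most $\frac95(j-1)$, with equality only for a cubic graph on six
vertices. The columns of the edges of a component have rank $j-1$. So $\rho\ge\frac59\cdot3r=\frac53r$.

If $r=3$ and $\rho=5$, then $G$ has one nontrivial component. It is cubic on six vertices, and its edges span the column space. This
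space contains $\one$, so $n=6$ and $h=9$. The incidence matrix of $K_{3,3}$ has dependent rows over $\R$, so $G$ is the prism.
\end{proof}

The next proposition is needed only for Theorem~\ref{thm:two}.

\begin{proposition}\label{prop:24}
It is impossible that $r=2$ and $\rho=4$.
\end{proposition}

\begin{proof}
Suppose that $r=2$ and $\rho=4$. Then Lemma~\ref{lem:many} applies, $n\le8$, and $d\le4$ as in the proof of that lemma.

If $d=4$, then $4(n+2)\le5n$. So $n=8$ and $h=10$, and all degrees are $4$. The rows form a $3$-dimensional affine space over
$\mathrm{GF}(2)$, and the columns are planes in it. Over $\R$, every column equals $\frac12(\one\pm\chi)$, where $\chi$ is one of seven
$\pm1$ vectors that are orthogonal to each other and to $\one$. All seven occur, since $M$ has rank $8$ over $\R$. Each of them occurs
with both signs, since $Ms(z)=\one$ and $s(z)>0$. So $h\ge14$, a contradiction.

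If $d=3$, then $M$ has eight distinct columns of weight $3$. They are all the vectors of odd weight in the column space, and they span
it. So every row has at least four ones in these columns, and $4n\le24$. Since $n+2=h\ge8$, we get $n=6$ and $h=8$. The vector $\one$
has even weight and lies in the column space. So the columns form four complementary pairs, and $M$ has rank at most $5$ over $\R$, a
contradiction.

If $d=2$, then $G$ has at least six edges. Type $K_4$ has $\rho=3$, so no component is $K_4$ by Lemma~\ref{lem:K4}(b). Hence the edges
have rank $4$ and span the column space. This space contains $\one$, and the rows are distinct. So every component of $G$ has an even
number of vertices, and at least four. Then the edges have rank $3$ or at least $5$, a contradiction.
\end{proof}

\section{The two cubic graphs}\label{sec:cubic}

In this section we recover $A$ from the type of $\cB$, and we complete the proofs.

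\begin{proposition}\label{prop:cubic}
If $\cB$ has type $K_4$, then $A$ is equivalent to $A_4$. If its type is the triangular prism, then $A$ is equivalent to $A_6$ or
$A_6^+$.
\end{proposition}

\begin{proof}
We first show that the type determines the heavy vectors, up to signs and a unimodular change of coordinates. Use the affine
coordinates $\omega_T:=\frac12(s_T-1)$ for $T\in\cB$. In them, $z$ is the origin and the points $x^T$ are the unit vectors. By
Lemma~\ref{lem:triangle}, all slacks at $z$ equal $\frac13$. The slacks at $x^T$ form the incidence vector of a set of edges with
degree $3$ at $T$ and degree $1$ elsewhere. In $K_4$ and in the prism this set is unique. So the type determines every slack as a
function of $\omega$.

The image of $\Z^n$ is a coset of a lattice, and it is contained in $\Z^{\cB}$. By Lemma~\ref{lem:triangle}, it contains the unit
vectors and a point with coordinate sum $-2$. It does not contain the origin. So it is
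$\{\omega\in\Z^{\cB}:\sum_T\omega_T\equiv1\pmod3\}$. This proves the claim. The type also determines $t$, since the heavy vectors have
rank $n-t$ modulo $2$.

The results above apply to the minimal obstructions $A_4$ and $A_6$ themselves. For $A_4$ we have $\rho\le3$, so its type is $K_4$. For
$A_6$ we have $r=3$ and $\rho\le5$, so its type is the prism. Hence $A$ has the heavy vectors of $A_4$ or of $A_6$, and it remains to
find its light vectors. By Corollary~\ref{cor:graver}, a light vector $v$ satisfies $|vg|\le1$ for every Graver vector $g$. Each vector
$g$ used below is a Graver vector, because it is primitive and the heavy vectors that vanish on it have rank $n-1$.

\emph{Type $K_4$.} In the coordinates $\xi_1:=x_1$ and $\xi_j:=-x_1-x_j$ for $j=2,3,4$, the heavy vectors of $A_4$ are the forms
$\xi_i+\xi_j$, up to sign. The four vectors with one entry $-1$ and three entries $1$ are Graver vectors. They are pairwise orthogonal
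and have length $2$. So the light vector has length at most $1$, and it is $\pm\xi_i$. By symmetry we may take $i=1$, which gives
$E(A_4)$.

\emph{The prism.} Let $x_1,\dots,x_6$ be the variables of $A_6$, and put
\[
(a,a',p_0,p_1,p_2):=(-x_1,-x_2,0,x_3+2x_5,x_4+2x_6),\qquad(q_0,q_1,q_2):=(0,x_3,x_4).
\]
Up to sign, the heavy vectors are the forms $a-p_i$, $a'-p_i$ and $q_i-q_j$. Regard each of the two tuples modulo adding a constant to
all its entries. Then $\Z^6$ consists of the integral tuples in which the three numbers $p_i-q_i$ have the same parity. A light vector
is a form
\[
v=\alpha a+\alpha'a'+\sum_i\beta_ip_i+\sum_i\gamma_iq_i,\qquad\text{with}\quad\alpha+\alpha'+\sum_i\beta_i=\sum_i\gamma_i=0 .
\]
Since $v$ is integral on $\Z^6$, the numbers $\alpha$, $\alpha'$, $2\gamma_i$ and $\beta_i+\gamma_i$ are integers. The tuples that equal
$2$ on one of the sets $\{p_i\}$, $\{q_i\}$, $\{a,p_i\}$, $\{a',p_i\}$, and $0$ elsewhere, are Graver vectors. So $\beta_i$, $\gamma_i$,
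$\alpha+\beta_i$ and $\alpha'+\beta_i$ lie in $\{0,\pm\frac12\}$. Since $\sum_i\gamma_i=0$, some $\gamma_i$ is $0$. Then $\beta_i=0$ for
the same $i$, and $\alpha=\alpha'=0$. Thus, for some pair $\{i,j\}$,
\[
v=\pm\tfrac12\bigl((p_i-p_j)\pm(q_i-q_j)\bigr).
\]
The two light vectors belong to different pairs, since otherwise one would be a sum of other vectors modulo $2$. We permute the indices
and, if necessary, negate all $q_i$. Then one light vector is $x_5$, and the other is $x_6$ or $x_4+x_6$. The first choice gives
$E(A_6)$. The second gives $E(A_6^+)$, in the variables $x_1,x_2,x_3,-x_4,x_5,x_4+x_6$.

In all cases, Lemma~\ref{lem:equiv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims hold for $A_3$, so assume that $A$ is equivalent to neither $A_3$ nor $A_4$. By Lemma~\ref{lem:K4}(a) and
Proposition~\ref{prop:cubic}, $\rho\ge4$. Hence $\rho\ge\frac53r$ if $r\le2$, and Proposition~\ref{prop:rank} gives the same for
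$r\ge3$. By~\eqref{eq:rho}, we get $m\ge\frac53(m-t)$, that is, $t\ge\frac25m$. We also get $n\le2^{m-1}$.

Since the tight cuts determine $z$, there are $n$ independent heavy vectors. Up to sign, their determinant is a subdeterminant of $A$.
The matrix that they form has $t$ even columns, so this determinant is divisible by $2^t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
If $A$ is not equivalent to $A_4$, Theorem~\ref{thm:main} gives $2^{2m/5}\le2^t\le\Delta$ and $n\le2^m\le\Delta^{5/2}$. There are
finitely many THM matrices of each size. A THM matrix without the EJ property has a minimal obstruction as a minor, and taking minors
does not increase $\Delta(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $t\le2$, and assume that $A$ is equivalent to neither $A_3$ nor $A_4$. As above, $4\le\rho\le m\le r+2$. By
Proposition~\ref{prop:24}, $r\ge3$. Then Proposition~\ref{prop:rank} gives $\frac53r\le\rho\le r+2$. So $r=3$ and $\rho=5$, and the type
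of $\cB$ is the prism. By Proposition~\ref{prop:cubic}, $A$ is equivalent to $A_6$ or $A_6^+$.

For the second claim, the four matrices lack the EJ property, and so does every matrix that has one of them as a minor. Conversely, by
Theorem~\ref{thm:main}, a minimal obstruction with $\Delta(A)\le4$ has at most two even columns.
\end{proof}

\section{Open questions}\label{sec:open}

By Theorem~\ref{thm:main}, there are finitely many minimal obstructions if and only if their numbers of even columns are bounded. By
Theorem~\ref{thm:two}, a sixth obstruction would have at least three even columns, as $A_7$ does.

\begin{question}
Is $A_7$ the only minimal obstruction with three even columns, up to equivalence? Is there one with more than three?
\end{question}

The first part is a finite problem, since such a matrix has at most $7$ rows and at most $64$ columns.

Our proof of Theorem~\ref{thm:half} uses the EJ property of the smaller minors, so it applies only to minimal obstructions.

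\begin{question}
Does the conclusion of Theorem~\ref{thm:half} hold for every THM matrix that does not have $A_3$ as a minor?
\end{question}

\end{document}
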